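# ON THE LIMITS OF TIME SCALING IN THE OPTIMAL CONTROL OF EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which semigroups on a Hilbert space allow a free-time optimal control problem to be converted, by scaling time, into a smooth problem on a fixed interval. The problems have $m$ bounded controls, bounded trajectories starting in the domain of the generator, and data with Lipschitz derivatives on bounded sets. Smoothness is required for all such data. Baker and Polak showed that analyticity of the semigroup is sufficient. We show that *(i)* for $m\le 3$, continuity and Lipschitz continuity of the gradient are each equivalent to one integral estimate on the semigroup, *(ii)* the corresponding critical rates of resolvent decay are $|\omega|^{-1/2}$ and $|\omega|^{-2/3}$, *(iii)* these rates are attained with three controls but never with four, and each further control strictly shrinks the class of admissible generators, and *(iv)* for a hinged beam with fractional damping of order below $1/4$, there is a linear problem with a unique optimal final time in which every final time belongs to a stationary pair.

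## KEY WORDS

free-time optimal control, time scaling, evolution equations, resolvent estimates, fractional damping, spurious stationary points.

## 1. INTRODUCTION

Minimum time maneuvers of flexible structures are commonly computed by mapping the unknown interval $[0,\tau]$ onto $[0,1]$ and treating $\tau$ as a design parameter. For an evolution equation, $\tau$ then multiplies an unbounded operator. Since the controls are only measurable, it is not evident that the cost can be differentiated with respect to $\tau$. The answer depends on the damping of the high modes.

Baker and Polak [Bak.1] built an algorithmic theory on this transformation. Its basis is their Theorem 3.5: if the semigroup $T(\cdot)$ is analytic, then the scaled cost and constraint functions have Lipschitz continuous gradients. Their proof uses the bound $\|T(\tau't)-T(\tau t)\|\le C|\tau'-\tau|$, which is itself equivalent to analyticity. Time scaling has since been used for parabolic problems [Ray.1, Bon.1] and for the wave equation [Kun.1]. In [Ruf.1], derivatives with respect to switching times are obtained for general semigroups, along classical solutions. We are not aware of an earlier necessary condition on the generator for the conclusion of the Baker–Polak theorem.

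In this paper we find how far analyticity can be relaxed. For example, consider the hinged beam $w_{tt}+2\rho S^\alpha w_t+Sw=0$, with $S=\partial_x^4$, $0<\rho<1$, and $m$ controls. The following table shows what holds for all admissible data.

| damping order | continuous gradient | Lipschitz gradient |
|---|---|---|
| $0\le\alpha<1/4$ | no | no |
| $\alpha=1/4$ | if and only if $m\le3$ | no |
| $1/4<\alpha<1/3$ | yes | no |
| $\alpha=1/3$ | yes | if and only if $m\le 3$ |
| $1/3<\alpha\le1$ | yes | yes |

The theory in [Bak.1] covers $\alpha\ge1/2$. Below $\alpha=1/4$, we show that first order conditions for the scaled problem can lose all information about the final time.

Our work draws on two parts of semigroup theory. The first concerns semigroups with polynomially decaying resolvents [Cra.1, Che.2], for which we use a sharp estimate of Wakaiki [Wak.1]. The second concerns the weak square function estimates of [Cow.1]. Jacob, Schwenninger and Zwart [Jac.1] related these to the admissibility of bounded, finite dimensional, linear inputs. Our integral conditions are weighted variants of theirs which do not force analyticity, and our Lemma 3.1 adapts their uniform boundedness argument.

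In Section 2 we formulate the problem and state the main theorem. In Section 3 we derive the necessary conditions, and in Section 4 the sufficient ones. In Section 5 we treat damped beams and construct the spurious stationary points. The Appendix contains the differentiation of mild solutions.

## 2. FORMULATION OF THE PROBLEM

Let $X$ be a real Hilbert space, complexified when we discuss spectra. Let $A$ generate a strongly continuous semigroup $\{T(t)\}_{t\ge0}$ on $X$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

Given $U\subset\mathbb R^m$ and $J=[\tau_{\min},\tau_{\max}]$, with $0<\tau_{\min}<\tau_{\max}<\infty$, let

$$G\triangleq\{u\in L_2^m[0,1]\mid u(t)\in U\ \text{a.e.}\},\qquad H\triangleq G\times J .$$

We give $H$ the norm of $L_2^m[0,1]\times\mathbb R$. For $\eta=(u,\tau)\in H$, the scaled state $z_\eta\in C([0,1],X)$ and the cost $g(\eta)$ are defined by

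$$z_\eta(t)=T(\tau t)z_0+\int_0^t\tau T(\tau(t-s))F(z_\eta(s),u(s))\,ds,\qquad g(\eta)\triangleq f(z_\eta(1)).\tag{2.1}$$

The following hypotheses are those of [Bak.1], restricted to admissible controls and with analyticity removed.

**Assumption 2.1.**

*(i)* $U$ is nonempty, compact and convex, and $z_0\in D(A)$.

*(ii)* $F:X\times\mathbb R^m\to X$ and $f:X\to\mathbb R$ have Fréchet derivatives which are Lipschitz continuous on bounded sets.

*(iii)* The solutions $z_\eta$ exist and are bounded uniformly in $\eta\in H$. □

A *gradient* of $g$ is a map $\nabla g:H\to L_2^m[0,1]\times\mathbb R$ such that $g(\eta')-g(\eta)=\langle\nabla g(\eta),\eta'-\eta\rangle+o(\|\eta'-\eta\|)$ as $\eta'\to\eta$ in $H$.

**Definition 2.2.** We write $A\in\mathcal A_1(m)$ if $g$ has a continuous gradient for all data $(U,J,z_0,F,f)$ with $m$ controls that satisfy Assumption 2.1. We write $A\in\mathcal A_2(m)$ if $g$ has a Lipschitz continuous gradient for all such data. □

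Clearly $\mathcal A_2(m)\subset\mathcal A_1(m)$. Control sets of the form $U\times\{0\}$ show that $\mathcal A_r(m+1)\subset\mathcal A_r(m)$. Throughout, $r\in\{1,2\}$ and $\beta_r\triangleq r/(r+1)$.

**Definition 2.3.** The generator $A$ satisfies $\mathbf W_r$ if

$$\int_0^1t^r|\langle A^rT(t)b,c\rangle|\,dt\le C\|b\|\,\|c\|,\qquad b\in D(A^r),\ c\in X.\tag{2.2}$$

It satisfies $\mathbf R(\beta)$, with $0<\beta\le1$, if $(i\omega-A)^{-1}$ exists for all real $\omega$ of large modulus and has norm $O(|\omega|^{-\beta})$. □

Analyticity is equivalent to $\mathbf R(1)$. We will use the following result of [Cra.1, Wak.1]; see also [Wak.2, Section 1].

**Lemma 2.4.** If a generator on a Hilbert space satisfies $\mathbf R(\beta)$, then $T(\cdot)$ is differentiable for $t>0$, and $\|AT(t)\|=O(t^{-1/\beta})$ as $t\to0$. □

In that case $T(\cdot)$ is infinitely differentiable in operator norm on $(0,\infty)$, and $\|A^rT(t)\|\le Ct^{-r/\beta}$ on bounded intervals. Moreover, (2.2), if it holds, extends to all $b\in X$ by Fatou's lemma. We set $K(\tau,s)\triangleq\tau T(\tau s)$ and

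$$K_r(\tau,s)\triangleq\partial_\tau^rK(\tau,s)=rs^{r-1}A^{r-1}T(\tau s)+\tau s^rA^rT(\tau s).\tag{2.3}$$

Under $\mathbf R(\beta_r)$, the two terms in (2.3) have norms $O(s^{-1/2})$ and $O(s^{-1})$, respectively, uniformly in $\tau\in J$.

**Theorem 2.5.**

*(i)* For $m\le3$, $A\in\mathcal A_r(m)$ if and only if $A$ satisfies $\mathbf W_r$.

*(ii)* If $A\in\mathcal A_r(1)$, then $\mathbf R(\beta_r)$ holds. If $\mathbf R(\beta)$ holds for some $\beta>\beta_r$, then $A\in\mathcal A_r(m)$ for all $m$.

*(iii)* If $A$ is similar to a normal operator and $m\le3$, then $A\in\mathcal A_r(m)$ if and only if $\mathbf R(\beta_r)$ holds.

*(iv)* If $A\in\mathcal A_r(4)$, then $\|(i\omega-A)^{-1}\|=o(|\omega|^{-\beta_r})$ as $|\omega|\to\infty$.

*(v)* $\mathcal A_r(1)=\mathcal A_r(2)=\mathcal A_r(3)\supsetneq\mathcal A_r(4)\supsetneq\mathcal A_r(5)\supsetneq\cdots$.

The proof occupies the next two sections.

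## 3. NECESSARY CONDITIONS

We begin with linear problems with a single control.

**Lemma 3.1.** If $A\in\mathcal A_r(1)$, then $\mathbf W_r$ holds.

**Proof.** Take $U=[-1,1]$, $J=[1/2,2]$, $z_0=0$, $F(z,v)=vb$ and $f(z)=\langle z,c\rangle$. With $h(t)\triangleq\langle T(t)b,c\rangle$,

$$g(u,\tau)=\int_0^1\tau h(\tau s)\,u(1-s)\,ds.$$

Consider the $r$-th forward difference quotients of this expression at $\tau=1$, with steps in $(0,1/2]$. Each is a bounded trilinear form in $(u,b,c)\in L_\infty[0,1]\times X\times X$. By hypothesis the family is pointwise bounded. The uniform boundedness principle, applied to one variable at a time, shows that it is bounded in norm.

For $b\in D(A^r)$ we have $h\in C^r$. Letting the step tend to zero and maximizing over $u\in G$, we obtain

$$\int_0^1|rs^{r-1}h^{(r-1)}(s)+s^rh^{(r)}(s)|\,ds\le C\|b\|\,\|c\|.\tag{3.1}$$

For $r=1$ this gives $\mathbf W_1$. For $r=2$, the first term is controlled by $\mathbf W_1$, which holds because $\mathcal A_2(1)\subset\mathcal A_1(1)$. □

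Next we test the kernel on approximate eigenvectors. Let $M\triangleq\sup_{t\le1}\|T(t)\|$.

**Lemma 3.2.** There exist $\kappa_0,C_0>0$, depending only on $M$, with the following property. Let $b\in D(A^r)$ be a complex unit vector with $\|(A-i\omega)b\|\le a$, where $a\ge1$ and $|\omega|\ge C_0a$. Let $\ell\triangleq1/(2Ma)$. Then there is a measurable set $E\subset(\ell/2,\ell)$ such that

$$\Big\|\int_Et^rA^rT(t)b\,dt\Big\|\ge\kappa_0\frac{|\omega|^r}{a^{r+1}}.\tag{3.2}$$

**Proof.** On $[0,\ell]$ we have $\|e^{-i\omega t}T(t)b-b\|\le Mat\le1/2$. Fix $\chi\in C_c^\infty(1/2,1)$ with $\chi\ge0$ and $\int\chi=1$, and let $\varphi(t)\triangleq e^{-i\omega t}\chi(t/\ell)$. When $|\omega|\ell\ge1$, integration by parts gives

$$\int\varphi(t)A^rT(t)b\,dt=(i\omega)^r\int\chi(t/\ell)e^{-i\omega t}T(t)b\,dt+O(|\omega|^{r-1}).$$

The first term on the right has norm at least $|\omega|^r\ell/2$. Hence, for $C_0$ large, the left side has norm at least $|\omega|^r\ell/4$.

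Now $|\varphi(t)/t^r|\le C\ell^{-r}$. Split $\varphi(t)/t^r$ into four nonnegative parts, and write each as an integral of the indicators of its superlevel sets. This bounds the norm of the left side by $C\ell^{-r}\sup_E\|\int_Et^rA^rT(t)b\,dt\|$, and (3.2) follows. □

**Proposition 3.3.** $\mathbf W_r$ implies $\mathbf R(\beta_r)$.

**Proof.** Let $b\in D(A^r)$ be a complex unit vector, let $|\omega|\ge1$, and let $a\triangleq\max\{1,\|(A-i\omega)b\|\}$. By $\mathbf W_r$, the left side of (3.2) is at most $C$. Hence either $a>|\omega|/C_0$ or $|\omega|^r\le Ca^{r+1}$. In both cases $a\ge\kappa|\omega|^{\beta_r}$.

Since $D(A^r)$ is a core, $\|(A-i\omega)b\|\ge\kappa|\omega|^{\beta_r}\|b\|$ on $D(A)$ for large $|\omega|$. Fix $\xi$ above the growth bound of $T(\cdot)$. Then $(\xi+i\omega-A)^{-1}$ exists and has norm $O(|\omega|^{-\beta_r})$. A Neumann series gives the same conclusion at $i\omega$. □

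To see the effect of the number of controls, we let them enter nonlinearly. Let $\mathcal F$ be the Banach space of differentiable maps $\Phi:\mathbb R^m\to X$ with

$$\|\Phi\|_{\mathcal F}\triangleq\|\Phi\|_\infty+\|D\Phi\|_\infty+\operatorname{Lip}(D\Phi)<\infty .$$

**Lemma 3.4.** Let $A\in\mathcal A_r(m)$. Let $E_1,E_2,\ldots\subset(0,1]$ be disjoint measurable sets, each bounded away from $0$, and let $S_k\triangleq\int_{E_k}t^rA^rT(t)\,dt$. Then there is a $C$ such that

$$\sum_k\|S_k\Phi(v_k)\|^2\le C\|\Phi\|_{\mathcal F}^2\tag{3.3}$$

for all $\Phi\in\mathcal F$ with $\Phi(0)=0$ and all points $v_k\in[0,2]^m$.

**Proof.** By Lemma 3.1 and Proposition 3.3, $\mathbf R(\beta_r)$ holds. Hence the $S_k$ are bounded. By (2.3), the operators $\tilde S_k\triangleq\int_{E_k}K_r(1,s)\,ds$ satisfy $\sum_k\|\tilde S_k-S_k\|<\infty$.

Take $U=[0,2]^m$, $J=[1/2,2]$, $z_0=0$, $F(z,v)=\Phi(v)$ and $f(z)=\langle z,c\rangle$. For a finite index set $\Lambda$, let $u_\Lambda(1-s)=v_k$ for $s\in E_k$, $k\in\Lambda$, and let $u_\Lambda=0$ elsewhere. Then

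$$\partial_\tau^rg(u_\Lambda,1)=\sum_{k\in\Lambda}\langle\tilde S_k\Phi(v_k),c\rangle .$$

For fixed $\Phi$ and $c$, these sums are bounded independently of $\Lambda$ and of the $v_k$. For $r=2$, the Lipschitz constant of $\nabla g$ is a bound. For $r=1$, note that $\|u_\Lambda\|_2\to0$ as $\min\Lambda\to\infty$, uniformly in the $v_k$. Continuity of $\nabla g$ at $(0,1)$ therefore bounds the sums with $\min\Lambda$ large, and only finitely many other terms remain.

The uniform boundedness principle now gives $\|\sum_{k\in\Lambda}S_k\Phi(v_k)\|\le C\|\Phi\|_{\mathcal F}$. Twice this bound holds when arbitrary signs are inserted in the sum. Averaging the squared norm over the signs, as in Orlicz's theorem (see [Die.1]), yields (3.3). □

The next proof uses translates of the logarithm, whose second derivatives just fail to be square integrable in dimension four.

**Theorem 3.5.** If $A\in\mathcal A_r(4)$, then $\|(i\omega-A)^{-1}\|=o(|\omega|^{-\beta_r})$.

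**Proof.** Suppose not. Then there are $|\omega_k|\to\infty$ and complex unit vectors $b_k\in D(A^r)$ with $\|(A-i\omega_k)b_k\|\le a_k\triangleq C|\omega_k|^{\beta_r}$. For $c\in D(A^*)$,

$$|\omega_k|\,|\langle b_k,c\rangle|\le\|A^*c\|+a_k\|c\|,$$

so $b_k\to0$ weakly. Pass to a subsequence for which Lemma 3.2 applies and its intervals are disjoint. We obtain sets $E_k$ as in Lemma 3.4 with $\|S_kb_k\|\ge2\kappa$.

Replace each $b_k$ by its real or its imaginary part, so that $\|S_kb_k\|\ge\kappa$. After passing to a further subsequence, we may assume that $|\langle b_k,b_l\rangle|\le2^{-k-l}$ for $k\ne l$. Then

$$\Big\|\sum_kx_kb_k\Big\|^2\le2\sum_kx_k^2\tag{3.4}$$

for all finite real sequences $(x_k)$.

Let $n\ge2$, and let $v_1,\ldots,v_{n^4}$ enumerate $\{1+1/n,1+2/n,\ldots,2\}^4$. Fix a smooth $\zeta$, supported in the open unit ball, with $\zeta(0)=1$. For signs $\sigma_k=\pm1$, define

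$$\psi_k(v)\triangleq\zeta(v-v_k)\log(|v-v_k|^2+n^{-2}),\qquad\Phi\triangleq\sum_{k\le n^4}\sigma_k\psi_kb_k .$$

Then $\Phi(0)=0$. The derivatives of $\psi_k$ of orders $0$, $1$ and $2$ are bounded by $C(|v-v_k|^2+n^{-2})^{-1}$. Hence, by (3.4),

$$\|\Phi\|_{\mathcal F}^2\le Cn^4\sup_{x\in\mathbb R^4}\ \sum_{j\in\mathbb Z^4,\ |j-x|\le n}(1+|j-x|^2)^{-2}\le Cn^4\log n .$$

On the other hand, the mean of $\|S_k\Phi(v_k)\|^2$ over the signs is

$$\sum_l\psi_l(v_k)^2\|S_kb_l\|^2\ge\kappa^2\psi_k(v_k)^2=4\kappa^2\log^2n .$$

Thus (3.3) gives $n^4\log^2n\le Cn^4\log n$ for all $n$, which is impossible. □

## 4. SUFFICIENT CONDITIONS

Let $\mathcal F_{\rm per}$ consist of the maps in $\mathcal F$ that are $2\pi$-periodic in each variable. When $T(\cdot)$ is differentiable for $t>0$, we define for $\Phi\in\mathcal F_{\rm per}$

$$I_r(\Phi,\varepsilon)\triangleq\sup_{\|c\|\le1}\int_0^\varepsilon t^r\max_v|\langle A^rT(t)\Phi(v),c\rangle|\,dt,\tag{4.1a}$$

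$$Q(\Phi)\triangleq\max_{i\le m}\sup_{\|c\|\le1}\Big(\int_0^1t^2\max_v|\langle AT(t)\partial_i\Phi(v),c\rangle|^2dt\Big)^{1/2}.\tag{4.1b}$$

Both are subadditive in $\Phi$, also along series that converge in $C^1$. The following result, proved in the Appendix, reduces the semilinear problem to bounds on these quantities.

**Proposition 4.1.** Suppose that $\mathbf R(\beta_r)$ holds, and that

*(a)* $I_r(\Phi,1)\le C\|\Phi\|_{\mathcal F}$ on $\mathcal F_{\rm per}$;

*(b)* if $r=1$, then $I_1(\Phi,\varepsilon)\to0$ as $\varepsilon\to0$, uniformly on each bounded subset of $\mathcal F_{\rm per}$ that is compact for $\|\cdot\|_\infty$;

*(c)* if $r=2$, then $Q(\Phi)\le C\|\Phi\|_{\mathcal F}$ on $\mathcal F_{\rm per}$.

Then $A\in\mathcal A_r(m)$. □

**Corollary 4.2.** If $\mathbf R(\beta)$ holds with $\beta>\beta_r$, then $A\in\mathcal A_r(m)$ for all $m$.

**Proof.** Both $t^r\|A^rT(t)\|$ and $t^r\|AT(t)\|^r$ are $O(t^{r-r/\beta})$, which is integrable at $0$. This gives *(a)*–*(c)*. □

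At the critical rate these norms need not be integrable, and we need two more tools. The first uses the standard argument that Hilbert–Schmidt operators are absolutely summing [Die.1].

**Lemma 4.3.** Suppose that $\mathbf W_r$ holds. Let $P$ be an $X$-valued trigonometric polynomial of degree at most $n\ge1$ in each of $m$ variables. Then

$$I_r(P,1)\le Cn^{m/2}\|P\|_\infty,\qquad\lim_{\varepsilon\to0}I_r(P,\varepsilon)=0.\tag{4.2}$$

**Proof.** Let $d\triangleq(2n+1)^m$. Write $P=\sum_{l\le d}e_lb_l$, where the $e_l$ are the orthonormal functions $1$, $\sqrt2\cos\langle j,v\rangle$, $\sqrt2\sin\langle j,v\rangle$. Then $\sum_le_l(v)^2=d$ and $\sum_l\|b_l\|^2\le\|P\|_\infty^2$.

Let $\mathbf b\triangleq\sum_l\xi_lb_l$, with independent standard Gaussian variables $\xi_l$. Then

$$\max_v|\langle A^rT(t)P(v),c\rangle|\le\Big(d\sum_l\langle A^rT(t)b_l,c\rangle^2\Big)^{1/2}=\Big(\frac{\pi d}2\Big)^{1/2}\mathbb E|\langle A^rT(t)\mathbf b,c\rangle| .$$

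Multiply by $t^r$ and integrate. The first assertion follows from $\mathbf W_r$ and $\mathbb E\|\mathbf b\|\le\|P\|_\infty$.

For the second assertion it suffices to treat a constant $P=b$. Suppose that $I_r(b,\varepsilon)>\kappa$ for all $\varepsilon>0$. Then there are disjoint compact intervals $E_k\subset(0,1]$ and functions $|\psi_k|\le1$ such that the vectors $y_k\triangleq\int_{E_k}\psi_k(t)t^rA^rT(t)b\,dt$ satisfy $\|y_k\|>\kappa$. By $\mathbf W_r$, all finite sums $\sum\pm y_k$ have norm at most $C\|b\|$. Averaging over the signs gives $\sum\|y_k\|^2<\infty$, a contradiction. □

The second tool is a weighted Gagliardo–Nirenberg inequality, which we prove by the covering argument of [Nir.1].

**Lemma 4.4.** Let $y$ be a $C^2$ function from $(0,1]$ into a Banach space, with $\|y(t)\|\le\mu$ for some $\mu>0$. Then

$$\int_0^1t^2\|y'\|^2dt\le36\mu\Big(2\mu+\int_0^1t^2\|y''\|\,dt\Big).\tag{4.3}$$

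**Proof.** Let $q(t)\triangleq\|y''(t)\|+2\mu/t^2$. Starting from $t_0=1$, define $E_k=[t_{k+1},t_k]$ by the condition $|E_k|\int_{E_k}q=\mu$. Since $(t/2)\int_{t/2}^tq\ge\mu$, this is possible with $t_{k+1}\ge t_k/2$. Since $q$ is locally bounded, $t_k\to0$.

On $E_k$ we have $\|y'\|\le2\mu/|E_k|+\int_{E_k}\|y''\|\le3\mu/|E_k|$. Therefore

$$\int_{E_k}t^2\|y'\|^2dt\le\frac{9\mu^2t_k^2}{|E_k|}=9\mu t_k^2\int_{E_k}q\,dt\le36\mu\int_{E_k}t^2q\,dt .$$

Summing over $k$ gives (4.3). □

**Theorem 4.5.** If $\mathbf W_r$ holds and $m\le3$, then $A\in\mathcal A_r(m)$.

**Proof.** By Proposition 3.3, it remains to verify *(a)*–*(c)*. Let $\varphi$ be a real, even Schwartz function on $\mathbb R^m$ with integral $1$, whose Fourier transform is supported in $[-1,1]^m$. Set $\varphi_j\triangleq2^{jm}\varphi(2^j\,\cdot)$, $\Phi_0\triangleq\varphi_0*\Phi$, and $\Phi_j\triangleq(\varphi_j-\varphi_{j-1})*\Phi$ for $j\ge1$. Then $\Phi_j$ is a trigonometric polynomial of degree at most $2^j$ in each variable. By Taylor's formula, $\Phi=\sum_j\Phi_j$ in $C^1$, and

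$$\|\Phi_j\|_\infty\le C\min\{\|\Phi\|_\infty,\,4^{-j}\|\Phi\|_{\mathcal F}\},\qquad\|\partial_i\Phi_j\|_\infty\le C2^{-j}\|\Phi\|_{\mathcal F}.$$

Since $m\le3$, Lemma 4.3 gives

$$I_r(\Phi,1)\le C\sum_j2^{j(m/2-7/4)}\|\Phi\|_\infty^{1/8}\|\Phi\|_{\mathcal F}^{7/8}\le C\|\Phi\|_\infty^{1/8}\|\Phi\|_{\mathcal F}^{7/8}.\tag{4.4}$$

This proves *(a)*.

By (4.4), the functions $I_1(\cdot,\varepsilon)$, $\varepsilon\le1$, are equicontinuous for $\|\cdot\|_\infty$ on bounded subsets of $\mathcal F_{\rm per}$. By (4.2), they tend to zero at each $\varphi_j*\Phi$. Hence they tend to zero at each $\Phi$, and uniformly on the sets in *(b)*.

For *(c)*, apply Lemma 4.4 to $y(t)\triangleq\langle T(t)\partial_i\Phi_j(\cdot),c\rangle$, with values in the space of continuous periodic functions. We may take $\mu=C2^{-j}\|\Phi\|_{\mathcal F}$, and Lemma 4.3 gives $\int_0^1t^2\|y''\|\,dt\le C2^{jm/2}\mu$. Thus

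$$Q(\Phi_j)\le C2^{j(m/4-1)}\|\Phi\|_{\mathcal F},$$

which is summable in $j$ because $m\le3$. □

**Proposition 4.6.** If $A$ is similar to a normal operator, then $\mathbf R(\beta_r)$ implies $\mathbf W_r$.

**Proof.** Let $\lambda=-a+i\omega$ belong to the spectrum. Then $a$ is bounded below, and $\mathbf R(\beta_r)$ gives $|a|\ge\kappa|\omega|^{\beta_r}$ for large $|\omega|$. Hence, outside a bounded part of the spectrum, $a\ge1$ and $|\lambda|^r\le Ca^{r+1}$. For such $\lambda$,

$$\int_0^1t^r|\lambda^re^{\lambda t}|\,dt\le r!\,|\lambda|^r/a^{r+1}.\tag{4.5}$$

The left side is therefore bounded on the whole spectrum. By the spectral theorem, $\langle A^rT(t)b,c\rangle$ is the integral of $\lambda^re^{\lambda t}$ against a measure of total variation at most $C\|b\|\|c\|$. This gives (2.2). □

**Proposition 4.7.** For every $m\ge3$, there is a normal generator in $\mathcal A_r(m)$ that is not in $\mathcal A_r(m+1)$.

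**Proof.** Let $X$ be complex $\ell_2$, regarded as a real Hilbert space, with unit vectors $e_k$. For $0\le\gamma<1/2$, let $A$ multiply the $k$-th coordinate by

$$\lambda_k\triangleq-2^k+i\omega_k,\qquad\omega_k\triangleq(2^{k(r+1)}k^{-\gamma})^{1/r}.$$

As in (4.5), $\nu_k(\varepsilon)\triangleq\int_0^\varepsilon t^r|\lambda_k^re^{\lambda_kt}|\,dt\le Ck^{-\gamma}$. Thus $\mathbf W_r$ and $\mathbf R(\beta_r)$ hold.

For $m=3$, take $\gamma=0$. Then $\|(i\omega_k-A)^{-1}\|\ge2^{-k}=\omega_k^{-\beta_r}$, and Theorems 3.5 and 4.5 give the claim.

For $m\ge4$, choose $p$ and $\gamma$ with

$$\frac m2<p<\frac{m+1}2,\qquad\frac1q\triangleq\frac12-\frac1p<\gamma<\frac12-\frac2{m+1}.$$

Let $\Phi^k$ be the coordinates of $\Phi\in\mathcal F_{\rm per}$. The Sobolev embedding $W^{2,p}\subset C$ on the torus and the inclusion $\ell_2\subset\ell_p$ give

$$\sum_k\|\Phi^k\|_\infty^p\le C\sum_k\|\Phi^k\|_{W^{2,p}}^p\le C\|\Phi\|_{\mathcal F}^p.$$

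By Hölder's inequality,

$$I_r(\Phi,\varepsilon)\le\Big(\sum_k\nu_k(\varepsilon)^2\|\Phi^k\|_\infty^2\Big)^{1/2}\le C\|\nu(\varepsilon)\|_{\ell_q}\|\Phi\|_{\mathcal F}.$$

Since $\gamma q>1$, dominated convergence gives *(a)* and *(b)*. For $r=2$, condition *(c)* follows from

$$\int_0^1t^2\|(AT(t))^*c\|^2dt\le\sum_k2^{-3k}|\lambda_k|^2|c_k|^2\le C\|c\|^2.$$

Hence $A\in\mathcal A_r(m)$.

Now suppose that $A\in\mathcal A_r(m+1)$. For large $k$, Lemma 3.2, applied to an eigenvector for $\lambda_k$ with $a=2^k$, gives disjoint sets $E_k$ with $\|S_ke_k\|\ge\kappa_0k^{-\gamma}$. Let $N\triangleq n^{m+1}$, and let $v_k$, $N<k\le2N$, enumerate $\{1+1/n,\ldots,2\}^{m+1}$. With a bump function $\zeta$ as in Theorem 3.5, set

$$\Phi(v)\triangleq n^{-2}\sum_{N<k\le2N}\zeta(2n(v-v_k))\,e_k .$$

The bumps have disjoint supports, so $\|\Phi\|_{\mathcal F}\le C$. Then (3.3) gives $N^{1-2\gamma-4/(m+1)}\le C$ for all large $n$. This is false, because the exponent is positive. □

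**Proof of Theorem 2.5.** Part *(i)* follows from Lemma 3.1 and Theorem 4.5. Part *(ii)* then follows from Proposition 3.3 and Corollary 4.2, and part *(iii)* from Proposition 4.6. Part *(iv)* is Theorem 3.5. Part *(v)* follows from *(i)* and Proposition 4.7. □

## 5. DAMPED BEAMS AND SPURIOUS STATIONARY POINTS

Consider $w_{tt}+2\rho S^\alpha w_t+Sw=0$ on $(0,\pi)$, where $S=\partial_x^4$ with hinged ends, $0<\rho<1$ and $0\le\alpha\le1$. In modal energy coordinates, $X=\ell_2(\mathbb R^2)$ and the generator is

$$A_\alpha=\bigoplus_{n\ge1}\begin{bmatrix}0&n^2\\-n^2&-2a_n\end{bmatrix},\qquad a_n\triangleq\rho n^{4\alpha}.\tag{5.1}$$

**Corollary 5.1.** $A_\alpha\in\mathcal A_r(m)$ if and only if either $2\alpha>\beta_r$, or $2\alpha=\beta_r$ and $m\le3$.

**Proof.** For $\alpha\ge1/2$ the semigroup is analytic [Che.1]. For $\alpha<1/2$ we have $a_n/n^2\le\rho<1$, so the blocks are diagonalizable with uniformly bounded condition numbers. Thus $A_\alpha$ is similar to a normal operator with eigenvalues $-a_n\pm i\omega_n$, where $\omega_n=(n^4-a_n^2)^{1/2}$ is comparable to $n^2$. Its resolvent norm at $i\omega$ is therefore $O(|\omega|^{-2\alpha})$, and is at least $\kappa\omega_n^{-2\alpha}$ at $\omega=\omega_n$. Now apply Theorem 2.5. □

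**Remark 5.2.** Suppose instead that the damping is a local operator, such as Kelvin–Voigt damping, and that the equation reduces to $w_{tt}+w_{xxxx}=0$ on some segment. Let $\chi\ne0$ be smooth and supported inside that segment, and let $w\triangleq n^{-2}\chi(x)e^{inx}$. The state $b=(w,in^2w)$ has energy norm comparable to $1$, while $\|(A-in^2)b\|=O(n)$. By Theorem 2.5, $A\notin\mathcal A_2(1)$ and $A\notin\mathcal A_1(4)$, however short the segment is. □

We now examine what the loss of smoothness does to the optimization problem. Let $U=[-1,1]$, $J=[1,2]$, $z_0=0$ and $F(z,v)=vb$. Suppose that $h(t)\triangleq\langle T(t)b,c\rangle$ satisfies $|h|\le1/2$, and consider

$$\mathbf P:\quad\min_{\eta\in H}g(\eta),\qquad g(u,\tau)\triangleq\tau+\langle z_\eta(1),c\rangle=\tau+\int_0^1\tau h(\tau s)u(1-s)\,ds.\tag{5.2a}$$

This has the form (2.1) once a clock is appended to the state. For fixed $\tau$, the minimum is attained at the control $u_\tau(1-s)\triangleq-\operatorname{sgn}h(\tau s)$, and equals

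$$V(\tau)\triangleq\tau-\int_0^\tau|h(t)|\,dt.\tag{5.2b}$$

Since $1/2\le V'\le1$, the only optimal final time is $\tau=1$. We write $\eta_\tau\triangleq(u_\tau,\tau)$.

We call $\eta^*\in H$ *stationary* if $g(\eta)\ge g(\eta^*)-o(\|\eta-\eta^*\|)$ as $\eta\to\eta^*$ in $H$. When $g$ has a gradient, this is equivalent to the optimality condition in [Bak.1].

**Proposition 5.3.** If $\alpha\ge1/4$, then every stationary pair of $\mathbf P$ is optimal.

**Proof.** Let $(u^*,\tau^*)$ be stationary. Since $g$ is affine in $u$, $g(u^*,\tau^*)=V(\tau^*)$. By Corollary 5.1, the nonnegative function $g(u^*,\cdot)-V(\cdot)$ is differentiable on $(0,\infty)$. It vanishes at $\tau^*$, so $\partial_\tau g(u^*,\tau^*)=V'(\tau^*)>0$. This forces $\tau^*=1$. □

Below $\alpha=1/4$, a small change of $\tau$ can put $u_\tau$ out of phase with the high modes, at a cost that exceeds any linear gain.

**Lemma 5.4.** If $0\le\alpha<1/4$, then there exist $b,c\in X$ with $|h|\le1/2$, and $\gamma\in(0,1)$, $\delta_0>0$, such that

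$$g(u_\tau,\tau')\ge V(\tau')+|\tau'-\tau|^\gamma\qquad\text{for all }\tau,\tau'\in J\text{ with }|\tau'-\tau|\le\delta_0.\tag{5.3}$$

**Proof.** We proceed in three parts: *(a)* we construct $h$ from pairs of adjacent modes, *(b)* we show that each pair dominates on a short initial interval, and *(c)* we measure the set on which a dilation reverses the sign of $h$.

*(a)* Let $\phi_n(t)$ be the upper right entry of the exponential of $t$ times the $n$-th block in (5.1). The damped and undamped blocks generate contractions and differ by $2a_n$ in norm. Hence

$$|\phi_n(t)|\le1,\qquad|\phi_n(t)-\sin n^2t|\le2a_nt.\tag{5.4a}$$

Choose $q$, $p$ and $\gamma$, in that order, such that

$$\max\{\tfrac12,4\alpha\}<q<1,\qquad\frac1q<p<\frac{2-q}q,\qquad\frac{pq}{2-q}<\gamma<1.$$

Let $n_j\triangleq\lceil2^{p^j}\rceil$, $\ell_j\triangleq n_j^{-q}$ and $\varepsilon_j\triangleq2^{-j^2}$. Then $n_{j-1}$ is comparable to $n_j^{1/p}$, and $\varepsilon_j=n_j^{-o(1)}$. Choose $j_0\ge2$ so that $n_{j+1}>n_j+1$ for $j\ge j_0$.

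For each $j\ge j_0$, give $b$ the component $(0,\varepsilon_j^{1/2})$ in blocks $n_j$ and $n_j+1$. Give $c$ the components $(-\varepsilon_j^{1/2},0)$ and $(\varepsilon_j^{1/2},0)$ in these blocks, respectively. All other components are zero. Then

$$h=\sum_{j\ge j_0}\varepsilon_j(\phi_{n_j+1}-\phi_{n_j}),\qquad|h|\le1/2.$$

*(b)* Let $0\le t\le2\ell_j$. By (5.4a), $|\phi_{n+1}(t)-\phi_n(t)|\le Cnt$. The terms before the $j$-th therefore contribute at most $Cn_j^{1/p-q}=o(\varepsilon_j)$. The later terms contribute at most $2\sum_{i>j}\varepsilon_i=o(\varepsilon_j)$. Finally, $a_{n_j+1}\ell_j\to0$. Hence, uniformly on $[0,2\ell_j]$,

$$h(t)/\varepsilon_j=2\cos(\Omega_jt)\sin(\mu_jt)+o(1),\tag{5.4b}$$

where $\Omega_j\triangleq n_j^2+n_j+\frac12$ and $\mu_j\triangleq n_j+\frac12$.

*(c)* Let $\lambda\triangleq\tau/\tau'\ne1$ and $\delta\triangleq|\lambda-1|$. Then

$$g(u_\tau,\tau')-V(\tau')=\int_0^{\tau'}\big[\,|h(t)|-h(t)\operatorname{sgn}h(\lambda t)\big]dt,\tag{5.4c}$$

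and the integrand is nonnegative. Let $d_j\triangleq jn_j^{q-2}$. For small $\delta$, choose $j$ with $d_j\le\delta<d_{j-1}$. As $\delta\to0$, we have $j\to\infty$ and

$$\delta\Omega_j\ell_j\ge j,\qquad\mu_j\ell_j\to\infty,\qquad\delta\mu_j\ell_j\le Cjn_j^{1-q-(2-q)/p}\to0.\tag{5.4d}$$

The last limit holds because $(2-q)/p>q>1-q$. With $Y(t)\triangleq\cos(\Omega_jt)\cos(\lambda\Omega_jt)$, it follows that, uniformly on $[0,\ell_j]$,

$$h(t)h(\lambda t)/\varepsilon_j^2=4\sin^2(\mu_jt)\,Y(t)+o(1).$$

By (5.4d), the means of $Y$ and $Y^2$ over $[0,\ell_j]$ tend to $0$ and $1/4$. Since $|Y|\le1$, the negative part of $Y$ has mean at least $1/8-o(1)$. Thus $Y\le-1/20$ on a fraction at least $3/40-o(1)$ of the interval. Also, $|\sin\mu_jt|<1/40$ on a fraction at most $1/40+o(1)$.

Consequently, for small $\delta$, $h(t)h(\lambda t)\le-10^{-4}\varepsilon_j^2$ on a subset of $[0,\ell_j]$ of measure at least $\ell_j/40$. There $|h(\lambda t)|\le3\varepsilon_j$ by (5.4b), so the integrand in (5.4c) is at least $\kappa\varepsilon_j$. The integral is therefore at least $n_j^{-q-o(1)}$. On the other hand, $|\tau'-\tau|\le2\delta\le n_j^{-(2-q)/p+o(1)}$. Since $\gamma(2-q)/p>q$, (5.3) follows. □

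To include numerical approximations, let $G_1\subset G_2\subset\cdots$ be nonempty compact convex subsets of $G$ with dense union, and let $H_n\triangleq G_n\times J$. Let $g_n:H_n\to\mathbb R$ be any functions which have gradients and satisfy $\sup_{H_n}|g_n-g|\to0$. The optimality function used in [Bak.1] is then

$$\theta_n(\eta)\triangleq\min_{\eta'\in H_n}\{\langle\nabla g_n(\eta),\eta'-\eta\rangle+\tfrac12\|\eta'-\eta\|^2\}\le0 .$$

**Theorem 5.5.** Let $0\le\alpha<1/4$, and let $b,c,\gamma$ be as in Lemma 5.4. Then the following hold for *every* $\tau\in[1,2]$.

*(i)* For all $\eta\in H$, $g(\eta)\ge g(\eta_\tau)-C\|\eta-\eta_\tau\|^{1/\gamma}$. In particular, $\eta_\tau$ is stationary.

*(ii)* $\eta_\tau$ is a local minimizer of $g$ on every segment in $H$ that starts at $\eta_\tau$.

*(iii)* For every discretization as above, there are $\hat\eta_n\in H_n$ such that

$$\|\hat\eta_n-\eta_\tau\|\le Ce_n^\gamma,\qquad\theta_n(\hat\eta_n)\ge-Ce_n^{2(1-\gamma)},$$

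where $e_n\triangleq\sup_{H_n}|g_n-g|+\operatorname{dist}(u_\tau,G_n)\to0$.

**Proof.** Decrease $\delta_0$ so that $\delta\le\delta^\gamma/2$ on $[0,\delta_0]$. Both $V$ and $g(\cdot,\tau')$ are Lipschitz with constant $1$. Hence, for $\delta\triangleq|\tau'-\tau|\le\delta_0$, (5.3) gives

$$g(u,\tau')-g(\eta_\tau)\ge\max\{-\delta,\ \tfrac12\delta^\gamma-\|u-u_\tau\|_2\}.\tag{5.5}$$

*(i)* If the left side of (5.5) is negative, then $\delta\le(2\|u-u_\tau\|_2)^{1/\gamma}$, which gives the bound. For $\delta>\delta_0$, the bound follows from the boundedness of $g$.

*(ii)* If the final time is constant on the segment, the first entry in the maximum in (5.5) is zero. Otherwise, at distance $s$ from $\eta_\tau$, the second entry is at least $\kappa s^\gamma-s$, which is positive for small $s>0$.

*(iii)* With $C$ as in *(i)*, let $\Pi(\eta)\triangleq(C+1)\|\eta-\eta_\tau\|^{1/\gamma}$. Let $\hat\eta_n$ minimize $g_n+\Pi$ on $H_n$. Comparing it with the point of $H_n$ nearest to $\eta_\tau$, we get

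$$g(\eta_\tau)+\|\hat\eta_n-\eta_\tau\|^{1/\gamma}\le(g+\Pi)(\hat\eta_n)\le g(\eta_\tau)+C'e_n ,$$

which is the first estimate. Since $\langle\nabla g_n(\hat\eta_n)+\nabla\Pi(\hat\eta_n),\eta'-\hat\eta_n\rangle\ge0$ for all $\eta'\in H_n$,

$$\theta_n(\hat\eta_n)\ge-\tfrac12\|\nabla\Pi(\hat\eta_n)\|^2\ge-C''\|\hat\eta_n-\eta_\tau\|^{2(1-\gamma)/\gamma}.$$

This gives the second estimate. □

For instance, when $e_n$ decays geometrically, the points $\hat\eta_n$ eventually pass the stopping test $\theta_n\ge-1/n$ of [Bak.1, Theorem 5.7], whichever final time $\tau$ was prescribed. This is a statement about the test; we do not claim that a particular algorithm generates these points. The cost increases strictly along the arc $\tau\mapsto\eta_\tau$ of stationary pairs, in the spirit of Whitney's example [Whi.1].

## 6. CONCLUSION

We have shown that analyticity in the differentiability theorem of [Bak.1] can be replaced by resolvent decay with any exponent above $2/3$, and with no exponent below it. For continuity of the gradient, the threshold is $1/2$. These results concern all data allowed by Assumption 2.1, and particular problems with smoother input operators may behave better.

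Two questions remain open. We have no exact description of $\mathcal A_r(m)$ for $m\ge4$, and we do not know whether $\mathbf R(\beta_r)$ implies $\mathbf W_r$ for general nonnormal generators.

## 7. APPENDIX: PROOF OF PROPOSITION 4.1

After rescaling the control, we may assume that $U\subset[-1,1]^m$. We multiply $F$ by a smooth cutoff in $v$, equal to $1$ near this cube, and extend it periodically. This leaves $g$ unchanged. On bounded subsets of $X$, the map $x\mapsto F(x,\cdot)$ is then bounded into $\mathcal F_{\rm per}$ and Lipschitz for $\|\cdot\|_\infty$. Since $T(\cdot)$ is smooth for $t>0$, conditions *(a)* and *(c)* also hold with integration over $[0,\tau_{\max}]$.

Let $Z\triangleq C([0,1],X)$, and define

$$N(y,u,\tau)(t)\triangleq T(\tau t)z_0+\int_0^tK(\tau,s)F(y(t-s),u(t-s))\,ds,\tag{A.1}$$

so that $z_\eta=N(z_\eta,\eta)$.

*Step 1. Freezing the state.* Since $\mathbf R(1/2)$ holds, $\|K(\tau,s+\delta)-K(\tau,s)\|\le C\min\{1,\delta/s^2\}$. The integral of this bound is $O(\delta^{1/2})$. As $z_0\in D(A)$, all the $z_\eta$ therefore lie in a set

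$$\mathcal Y\triangleq\{y\in Z\mid\|y\|_Z\le C_1,\ \|y(t)-y(t')\|\le C_1|t-t'|^{1/2}\}.$$

Let $y\in\mathcal Y$, $(u,\tau)\in H$ and $0<\varepsilon'<\varepsilon\le t$. By the bounds following (2.3), the first term of $K_r$ contributes $O(\varepsilon^{1/2})$ to the integral below. Replacing $y(t-s)$ by $y(t)$ in the second term also costs $O(\varepsilon^{1/2})$. Hence

$$\Big\|\int_{\varepsilon'}^\varepsilon K_r(\tau,s)F(y(t-s),u(t-s))\,ds\Big\|\le C\varepsilon^{1/2}+CI_r(F(y(t),\cdot),\tau_{\max}\varepsilon).\tag{A.2}$$

*Step 2. The derivative of $N$ in $\tau$.* Let $N^\varepsilon$ be given by (A.1), with the integral restricted to $s\ge\varepsilon$. Its derivative in $\tau$ is

$$D^\varepsilon(y,u,\tau)(t)\triangleq tT(\tau t)Az_0+\int_{\min\{\varepsilon,t\}}^tK_1(\tau,s)F(y(t-s),u(t-s))\,ds,$$

and $D^\varepsilon:\mathcal Y\times H\to Z$ is continuous.

The $D^\varepsilon$ are uniformly bounded on $\mathcal Y\times H$. As $\varepsilon\to0$, they converge uniformly on $\mathcal Y_0\times H$ for every compact $\mathcal Y_0\subset\mathcal Y$. For $r=2$, both facts follow from $\|K_1(\tau,s)\|\le Cs^{-1/2}$. For $r=1$, they follow from (A.2), *(a)* and *(b)*, because $\{F(y(t),\cdot)\mid y\in\mathcal Y_0,\ t\in[0,1]\}$ is compact for $\|\cdot\|_\infty$.

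Since $N^\varepsilon\to N$ uniformly, the limit $D$ is $\partial_\tau N$. It is bounded. It is also continuous, because a convergent sequence in $\mathcal Y$ together with its limit is compact.

*Step 3. Continuous differentiability.* By Step 2, $\|N(y,\eta')-N(y,\eta)\|_Z\le C\|\eta'-\eta\|$ for $y\in\mathcal Y$. Gronwall's inequality then gives

$$\|z_{\eta'}-z_\eta\|_Z\le C\|\eta'-\eta\|.\tag{A.3}$$

Define $L(y,u,\tau):Z\to Z$ and $B(y,u,\tau):L_2^m[0,1]\to Z$ by

$$(Lx)(t)\triangleq\int_0^tK(\tau,t-s)F_z(y(s),u(s))x(s)\,ds,$$

$$(Bw)(t)\triangleq\int_0^tK(\tau,t-s)F_u(y(s),u(s))w(s)\,ds.$$

By the Cauchy–Schwarz inequality, both are Lipschitz in $(y,u)$ in operator norm. Both are continuous in $\tau$, because $\int_0^1\|K(\tau',s)-K(\tau,s)\|^2ds\to0$ as $\tau'\to\tau$, by dominated convergence. Since $\|L^n\|\le C^n/n!$, the inverses $(I-L)^{-1}$ are uniformly bounded.

Let $\Delta\triangleq z_{\eta'}-z_\eta$, and write

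$$\Delta=[N(z_{\eta'},u',\tau')-N(z_\eta,u,\tau')]+[N(z_\eta,u,\tau')-N(z_\eta,u,\tau)].$$

In the first bracket, the Taylor remainder of $F$ is at most $C(\|\Delta(s)\|^2+|u'(s)-u(s)|^2)$. By (A.3), its integral is $O(\|\eta'-\eta\|^2)$. Using the continuity of $L$ and $B$ in $\tau$, and Step 2 for the second bracket, we obtain

$$\Delta=(I-L)^{-1}\big[B(u'-u)+D\,(\tau'-\tau)\big]+o(\|\eta'-\eta\|),\tag{A.4}$$

with $L$, $B$ and $D$ evaluated at $(z_\eta,\eta)$. The linear map in (A.4) depends continuously on $\eta$ in operator norm. The chain rule now proves the case $r=1$.

*Step 4. Lipschitz continuity for $r=2$.* By (A.3) and (A.4), it suffices to show that $L$, $B$ and $D$ are Lipschitz on $\mathcal Y\times H$. The bound $\|K_1(\tau,s)\|\le Cs^{-1/2}$ shows that $L$ is Lipschitz in $\tau$ and that $D$ is Lipschitz in $y$. By (A.2), *(a)* and the boundedness of $t^2AT(\tau t)$, the derivatives $\partial_\tau D^\varepsilon$ are uniformly bounded. Hence $D$ is Lipschitz in $\tau$.

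For the two mixed terms, we claim that for bounded $w$,

$$\Big\|\int_0^tK_1(\tau,s)F_u(y(t-s),u(t-s))\,w(t-s)\,ds\Big\|\le C\|w\|_2.\tag{A.5}$$

The first term of $K_1$ is bounded. In the second, replacing $y(t-s)$ by $y(t)$ changes the integrand by at most $C|w(t-s)|$. The remaining integral is at most $C\|w\|_2$, by *(c)* and the Cauchy–Schwarz inequality. This proves (A.5).

Integrating (A.5) in $\tau$ and using the density of bounded functions shows that $B$ is Lipschitz in $\tau$. Applying (A.5) with $w=u'-u$ along the segment from $u$ to $u'$, which lies in $G$, shows that $D$ is Lipschitz in $u$. □
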